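\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\minisection}[1]{\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FD}{F_{\mathrm{DE}}}
\newcommand{\one}{\mathbf{1}}

\title{DEnSolver: Maximally Disagreeing Ensembles Are Near-Minimax CAPTCHA Solvers for Every Model Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CAPTCHA solver that can request new challenges may try to avoid those that differ from its training data. Hoang, Ousat, Kharraz and Nguyen proposed to use ensemble agreement for this purpose. Their guarantees assume that the base models are independent and guess uniformly on out-of-distribution inputs. We determine what can be guaranteed when these inputs are arbitrary and the correct labeling belongs to a known model class. We propose DEnSolver, which repeatedly refits its ensemble to disagree as much as possible on the challenges seen so far. For every model class, its worst-case failure rate is within a constant factor of that of the best possible solver, provided it has a constant factor more challenges and a training set that is larger by a polynomial in the number of challenges. The competing solver may even see all its challenges in advance. We then identify the optimal rate. With a finite training set, it is governed, up to a logarithm and a similar change in training size, by an integer that measures how much of the class training leaves unresolved. With unlimited training data, there are exactly three behaviors in the number of skips $T$: exponential decay, decay of order $\kappa/T$ for a combinatorial dimension $\kappa$, and no convergence to zero.
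\end{abstract}

\section{Introduction}

Most CAPTCHA systems penalize a wrong answer but let the user ask for another challenge. An automatic solver therefore does not have to be accurate on every input. It has to find one input on which it is accurate, and recognize that input when it arrives. The defender, in turn, can mix unfamiliar challenges into the stream.

\citet{hoang} formalized this situation. Each challenge comes from the training distribution with probability $\alpha$ and is out-of-distribution (OOD) otherwise. The solver may skip $T$ times and must then answer. Their LEnSolver answers when enough members of an ensemble agree. For accurate base models, their analysis gives a failure rate of about $(1-\alpha)^{T+1}$, which is the probability of never meeting a familiar challenge. The analysis assumes that the base models are independent, spread their errors uniformly, and output uniformly random strings on OOD inputs. The authors observe that these uniformity assumptions fail in their experiments and propose relaxing them.

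These assumptions settle the central difficulty in advance, because they make unfamiliar inputs easy to recognize. Without them, a defender can look for inputs that resemble the training data and on which all base models make the same mistake. Two questions then arise. Is ensemble disagreement still the right basis for skipping, or can some other method do much better? And how many skips does a solver need?

In this paper, we answer both questions for every model class, assuming only that the class contains the correct labeling. We propose DEnSolver (\underline{D}isagreeing \underline{EnSolver}). It keeps the uncertainty score of EnSolver but changes how the ensemble is chosen. Among all ensembles that fit the training data, it takes one whose smallest uncertainty on the challenges seen so far is as large as possible. We prove that this max-min uncertainty bounds the failure rate of DEnSolver from above and, after a change in the sample sizes, bounds the worst-case failure rate of every solver from below. The lower bound is the harder direction. A solver needs only one safe challenge, so the defender must make all the challenges risky at once.

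\minisection{Contributions.} The constants below are universal when $\alpha\le 1/2$. In particular, they do not depend on the class or on the number of output strings. The theorems also cover $1/2<\alpha<1$.
\begin{enumerate}
\item We propose DEnSolver (Section~\ref{sec:solver}) and prove that it matches the best possible solver for every class, up to constant factors in the failure rate and in the number of challenges, and a factor polynomial in $\lceil\alpha(T+1)\rceil$ in the training size (Theorem~\ref{thm:opt}).
\item We show that the optimal failure rate with a finite training set is about $d/(\alpha T)$ plus an exponentially small term, where $d$ is the \emph{residual dimension} of the class after training (Theorem~\ref{thm:finite}).
\item We classify all classes when training data are unlimited (Theorem~\ref{thm:limit}). The rate $(1-\alpha)^{T+1}$ is attainable exactly for classes of finite star number. Every other class has rate $\Theta(\kappa/(\alpha T))$ for an integer $\kappa\ge1$, or a rate that does not tend to zero.
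\end{enumerate}

\section{Related Work}

\minisection{CAPTCHA Solvers.} The limited-skip model and the uncertainty score are due to \citet{hoang}, who build on deep ensembles \citep{lak}. The cryptographic theory of CAPTCHAs studies how computational hardness is amplified by repetition \citep{holenstein}. Our bounds are statistical and place no limit on computation.

\minisection{Abstention under Distribution Shift.} The closest guarantees are those of \citet{goldwasser} and \citet{kalai}. Their learners receive a batch of arbitrary test inputs and abstain where consistent models disagree too much. Their rates are expressed through the VC dimension, and are not claimed to be tight for each class. A sequential version with label feedback was introduced by \citet{goel} and developed by \citet{yu}, \citet{edelman} and \citet{blanchard}. Our solver gets no feedback and answers once. Our lower bounds apply to every class, and our rates can be smaller than those given by the VC dimension by an arbitrary factor (Section~\ref{sec:examples}).

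\minisection{Uncertainty Estimation and Selective Prediction.} Answering only when all consistent models agree goes back to \citet{rivest} and \citet{elyaniv}. The coverage of this rule is governed by the star number \citep{hy,hanneke}. \citet{jiang} recently characterized the minimax risk of every binary class when abstention has a fixed cost and there is no shift. Our linear program is a variant of the confidence-rated predictor of \citet{zhang}; see also \citet{bals}. Zhang and Chaudhuri prove optimality among predictors that are required to be safe against every consistent model. We compare with all solvers, whether or not they have such a certificate. Training ensembles to disagree on unlabeled inputs has also been proposed in practice \citep{pag}.

\minisection{Techniques.} Re-solving a packing program in every round and analyzing it backwards in time is an idea of \citet{kesselheim}. The proof of Theorem~\ref{thm:finite} uses conditioning to reduce correlations \citep{rt} and the coupling of \citet{marton}. The proof of Theorem~\ref{thm:limit} uses the box argument of \citet{erdos}. The arrays in that theorem appear as products of identity matrices in extremal set theory \citep{anstee} and resemble the patterns that define dp-rank in model theory \citep{guingona}.

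\section{Uncertainty-Aware CAPTCHA Solver Using Disagreeing Ensembles}
\label{sec:solver}

\subsection{Max-Min Uncertainty}

Let $\X$ be a countable input domain, $\Sc$ a finite set of output strings, and $\Hc\subseteq\Sc^{\X}$ a nonempty class of models. Given a labeled training set $D$, let $V=V(D)$ be the set of models in $\Hc$ that fit it. An \emph{ensemble} is a finitely supported probability distribution $\pi$ on models. As in EnSolver, its uncertainty at $x$ is one minus the largest vote:
\[
u_\pi(x)=1-\max_{s\in\Sc}\pi\{h:h(x)=s\}.
\]

\begin{defn}
The \textbf{max-min uncertainty} of a sequence $U=(x_1,\dots,x_t)$ is
\[
v(V,U)=\max_{\pi\text{ on }V}\ \min_{i\le t}\ u_\pi(x_i).
\]
We set $v=1$ for the empty sequence. A maximizer is a \textbf{maximally disagreeing ensemble}.
\end{defn}

The maximum exists because $V$ has finitely many restrictions to $U$. The value does not increase when $U$ grows or $V$ shrinks. Call $x$ \emph{contested} if two models in $V$ differ at $x$. If $U$ contains an uncontested input, then $v(V,U)=0$. Otherwise, consider the linear program
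\begin{equation}\label{eq:lp}
L(U)=\max\Big\{\sum_{i,s}a_{is}\ :\ a\ge0,\ \ \sum_i\sum_{s\ne h(x_i)}a_{is}\le\tfrac12\ \text{ for all }h\in V\Big\}.
\end{equation}

\begin{lem}\label{lem:dual}
Suppose that $U$ is nonempty and all its inputs are contested. Then $L(U)=1/(2v(V,U))$, and every feasible $a$ satisfies $\sum_s a_{is}\le1$ for each $i$. If $a$ is optimal, $\pi$ is maximally disagreeing and $a_{is}>0$, then $u_\pi(x_i)=v(V,U)$ and $s$ has the largest vote of $\pi$ at $x_i$.
\end{lem}

The proof is in Appendix~\ref{app:dual}. We write $a(U)$ for the optimal solution of least Euclidean norm. It is unique, so permuting $U$ permutes its rows in the same way.

\subsection{DEnSolver: The Disagreeing EnSolver}

Let $N=T+1$ be the number of available challenges. Algorithm~\ref{alg} answers an uncontested challenge immediately. It skips contested challenges during the first half of the rounds. After that, it reads the last row of $a(x_1,\dots,x_t)$ as the probabilities of its possible answers.

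\begin{algorithm}[ht]
\caption{DEnSolver}\label{alg}
\begin{algorithmic}
\Require Set $V$ of consistent models, number of challenges $N$
\For{$t=1,\dots,N$}
\State Receive $x_t$
\If{$x_t$ is uncontested}
\State \Return the common prediction of $V$
\ElsIf{$t>\lfloor N/2\rfloor$}
\State $a\gets a(x_1,\dots,x_t)$
\State \Return $s$ with probability $a_{ts}$; skip with probability $1-\sum_s a_{ts}$
\EndIf
\EndFor
\State \Return an arbitrary string for $x_N$
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:dual}, these probabilities are valid. Apart from the forced final guess, DEnSolver answers only when the current challenge is among the least uncertain ones for the refitted ensemble, and it then follows the ensemble's vote. It has no threshold to tune and does not use $\alpha$.

\section{Theoretical Guarantees for DEnSolver}

\subsection{Mathematical Settings}

An \emph{instance} consists of a correct labeling $f\in\Hc$ and two arbitrary distributions $P,Q$ on $\X$, whose supports may overlap. The training set contains $n\ge1$ independent draws from $P$, labeled by $f$. The $N$ challenges are independent draws from $\alpha P+(1-\alpha)Q$, where $0<\alpha<1$. A challenge drawn from the component $P$ is called \emph{clean}. The solver is not told which challenges are clean. It answers one challenge and fails if its answer differs from $f$. Throughout, we write
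\[
M=\lceil\alpha N\rceil,
\]
which is the expected number of clean challenges, rounded up.

\begin{defn}
The \textbf{minimax failure rate} $F(n,N,\alpha)$ is the infimum, over randomized solvers, of the supremum, over instances, of the failure probability. These solvers may know $\Hc$ and $\alpha$ and may see all $N$ challenges before choosing one. The worst-case failure probability of DEnSolver is denoted by $\FD(n,N,\alpha)$.
\end{defn}

Thus $F\le\FD$, and lower bounds on $F$ apply to every LEnSolver, however it is trained. We call $\Hc$ \emph{trivial} if any two distinct models in it differ at every input. One example then identifies $f$, so $\FD=0$. Otherwise, two models agree at some $x$ and differ at some $x'$. Concentrating $P$ on $x$ and $Q$ on $x'$ gives
\begin{equation}\label{eq:floor}
F(n,N,\alpha)\ge\tfrac12(1-\alpha)^N.
\end{equation}
The letters $c$ and $C$ denote positive universal constants.

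\subsection{Optimality for Every Model Class}

Our first bound holds for each challenge distribution separately. Its proof is in Appendix~\ref{app:upper}.

\begin{lem}\label{lem:upper}
Fix any $V$ containing $f$, and let the challenges be i.i.d.\ from any distribution. Then DEnSolver fails with probability at most
$13\,\E\, v\big(V,(x_1,\dots,x_{\lfloor N/2\rfloor})\big)$.
\end{lem}

Deleting the OOD challenges cannot decrease $v$. To use this, define
\[
\phi(n,m)=\sup_{f,P}\ \E\,v(V(D),U),\qquad D\sim P^n,\quad U\sim P^m,
\]
with $D$ and $U$ independent and $D$ labeled by $f$. For every $m\ge1$, Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:upper}
\FD(n,N,\alpha)\le13\Big(\phi(n,m)+\Pr\big[\mathrm{Bin}(\lfloor N/2\rfloor,\alpha)<m\big]\Big).
\end{equation}
This bound remains valid if the defender chooses $Q$ after seeing the training set.

For lower bounds, we use models that differ from $f$ only rarely. Say that $h$ \emph{covers} $x$ if $h(x)\ne f(x)$. For a family $\Ec\subseteq\Hc$, let
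\[
w(U)=\max_{\pi\text{ on }\Ec}\ \min_{x\in U}\ \pi\{h:h\text{ covers }x\}.
\]
The next lemma, proved in Appendix~\ref{app:hide}, turns such ensembles into a defense against every solver.

\begin{lem}\label{lem:hide}
Let $f\in\Hc$, let $\Ec\subseteq\Hc$, and let $\mu$ be a distribution on $\X$. Suppose that every point in the support of $\mu$ is covered by some member of $\Ec$, and that each member covers a set of $\mu$-measure at most
\[
\eta=\frac1{160\,M(n+M)}.
\]
Then
\[
F(n,N,\alpha)\ge\frac{1-\alpha}{64}\ \E_{U\sim\mu^{9M}}\,w(U).
\]
\end{lem}

Together, the two lemmas give our main result. The proof is in Appendix~\ref{app:opt}.

\begin{thrm}\label{thm:opt}
For every class $\Hc$, all $n,N\ge1$, all $\alpha\in(0,1)$, and every integer $n'\ge2880\,M^2(n+M)/(1-\alpha)$,
\[
\phi(n',9M)\le\frac{64}{1-\alpha}\,F(n,N,\alpha)
\qquad\text{and}\qquad
\FD(n',72N,\alpha)\le\frac{900}{1-\alpha}\,F(n,N,\alpha).
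\]
\end{thrm}

The comparison has no additive error and no dependence on the complexity of $\Hc$. Suppose that some solver has a guarantee against arbitrary OOD inputs, using any OOD detector or confidence score. Then disagreement among consistent models gives the same guarantee up to the stated factors. The theorem also shows that the ability to return to a skipped challenge is worth no more than these factors.

\subsection{Failure Rates with a Finite Training Set}

We next express the optimal rate through a quantity that involves no optimization over ensembles.

\begin{defn}
The \textbf{residual dimension} $d(n,m)$ is the largest $k\in\{0,\dots,m\}$ for which there are $f$ and $P$ with the following property. With probability at least $1/2$ over $D\sim P^n$ and $U\sim P^m$, some model in $V(D)$ is wrong on at least $k$ entries of $U$.
\end{defn}

\begin{thrm}\label{thm:finite}
For every class $\Hc$, all $n,N\ge1$ and all $\alpha\in(0,1)$,
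\begin{align*}
\FD(nM,N,\alpha)&\le C\left(\frac{d(n,M)}{M}+e^{-\alpha N/24}\right),\\
F(n,N,\alpha)&\ge\frac{c\,(1-\alpha)}{M}\left\lceil\frac{d\big(n(4M)^{13},M\big)}{\ln(4M)}\right\rceil.
\end{align*}
\end{thrm}

The proof is in Appendix~\ref{app:finite}. The definition of $d$ only supplies one bad model that is wrong on some of the challenges, and a solver might hope to choose one of the others. The lower bound shows that, for a suitable distribution, this freedom of choice gains at most a logarithmic factor.

\subsection{Failure Rates with Unlimited Training Data}

Since $F$ is non-increasing in $n$, the limit $F_\infty(N,\alpha)=\lim_nF(n,N,\alpha)$ exists. It is the part of the failure rate that no amount of training removes.

\begin{defn}
A \textbf{$k\times t$ array} for $\Hc$ consists of a model $f\in\Hc$ and $kt$ distinct inputs, arranged in $k$ rows, with the following property. For every choice of one input from each row, some $h\in\Hc$ differs from $f$ at the chosen inputs and agrees with $f$ on the rest of the array. The \textbf{skip dimension} $\kappa$ is the supremum of the $k\ge0$ for which $k\times t$ arrays exist for all $t$.
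\end{defn}

A $1\times t$ array is a star set in the sense of \citet{hy}. Hence $\kappa=0$ exactly when the star number is finite.

\begin{lem}\label{lem:array}
If $\Hc$ has a $k\times t$ array with $k\ge1$ and $t\ge160M(n+M)$, then
\[
F(n,N,\alpha)\ge\frac{1-\alpha}{64}\cdot\frac{k}{18M+k\ln k}.
\]
\end{lem}

\begin{thrm}\label{thm:limit}
Let $\Hc$ be nontrivial. For all $N\ge1$ and $\alpha\in(0,1)$:
\begin{enumerate}
\item[(a)] If $\kappa=0$, then $\frac12(1-\alpha)^N\le F_\infty(N,\alpha)\le(1-\alpha)^N$.
\item[(b)] If $1\le\kappa<\infty$, then
\[
\frac{c\,(1-\alpha)\,\kappa}{M+\kappa\ln\kappa}\le F_\infty(N,\alpha)\le\limsup_{n\to\infty}\FD(n,N,\alpha)\le\frac{C\kappa}{M}.
\]
\item[(c)] If $\kappa=\infty$, then $F_\infty(N,\alpha)\ge(1-\alpha)/64$.
\end{enumerate}
\end{thrm}

The proofs are in Appendices~\ref{app:array} and~\ref{app:limit}. In case (b), for $\alpha\le1/2$ and $\varepsilon\le c/\ln(2\kappa)$, the number of skips needed to reach failure rate $\varepsilon$ is $\Theta(\kappa/(\alpha\varepsilon))$.

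\section{Examples}
\label{sec:examples}

\subsection{Failure Rates of Specific Classes}

We take $\alpha\le1/2$ in all examples.

\minisection{Linear Maps.} Let $\Hc$ be the linear maps from $\mathbb F_q^p$ to $\mathbb F_q^\ell$. An input is contested exactly when it lies outside the span of the training inputs. Among $n+1$ vectors, at most $p$ lie outside the span of the others, so a clean challenge is contested with probability at most $p/(n+1)$. Hence $d(2pM,M)=0$. With $2pM^2$ examples, DEnSolver fails with probability at most $Ce^{-\alpha N/24}$.

\minisection{Halfspaces.} Let $\Hc$ be the affine halfspaces in $\mathbb Q^p$, with $p\ge2$, and let $k=\lfloor p/2\rfloor$. Take $f=0$ and the inputs $(a,a^2,\dots,a^p)$ for $a=1,\dots,kt$. The inequality $\prod_{i\le k}(a-a_i)^2<1/2$ defines a halfspace containing exactly the inputs indexed by $a_1,\dots,a_k$. Thus $\kappa\ge\lfloor p/2\rfloor$. Conversely, a $k\times t$ array has $t^k\le(kt+1)^{p+1}$ by the Sauer--Shelah lemma, so $\kappa\le p+1$. Therefore $F_\infty=\Theta(p/(\alpha N))$ when $M\ge p\ln p$. Even for linear classifiers, no amount of training gives a failure rate exponentially small in the number of skips.

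\minisection{Large VC Dimension.} Let $\X$ be the disjoint union of $\mathbb N$ and a set of size $p$. Let $\Hc$ contain all binary functions that take the value $1$ at most once on $\mathbb N$. Its VC dimension is $p+1$, while $\kappa=1$. So $F_\infty=\Theta(1/M)$ for every $p$.

\minisection{Conjunctions.} For any finite class, consider a model with at least $k$ errors among $n+M$ exchangeable inputs. All its errors avoid the $n$ training positions with probability at most $(M/(n+M))^k$. A union bound gives
\[
d(n,M)\le\frac{\ln(2|\Hc|)}{\ln(1+n/M)}.
\]
Now let $\Hc$ be the monotone conjunctions of $p$ Boolean variables. For $t\ge2$, form $k=\lfloor p/(2\lceil\log_2t\rceil)\rfloor$ blocks of $2\lceil\log_2t\rceil$ variables. Let row $i$ contain $t$ distinct inputs whose zeros occupy exactly half of block $i$ and no other positions. Let $f$ be the conjunction of all variables. Given one input from each row, the conjunction of the variables that equal $1$ on all of them accepts no other input in these rows. So the rows form an array. Lemma~\ref{lem:array} and Theorem~\ref{thm:finite} give
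\[
F(n,N,\alpha)=\Theta\Big(\frac{p}{\alpha N\ln n}\Big)
\qquad\text{when } n\ge2,\quad p\ln p\le M\le n^{1/3},\quad \ln n\le cp.
\]
In this range, a constant factor in the number of skips is worth as much as squaring the size of the training set.

\subsection{Discussions}

Our lower bounds concern the worst OOD distribution for a given class. They are compatible with the good results of \citet{hoang} on CAPTCHAs from unrelated websites. They show that such results must depend on a property of those CAPTCHAs, or on a model class for which training leaves little unresolved.

The theory has several limitations. It assumes that $f\in\Hc$. The program~\eqref{eq:lp} may have exponentially many constraints, and we make no claim of computational efficiency. The constants are large, and we report no experiments. The comparisons weaken as $\alpha\to1$. Finally, Theorems~\ref{thm:opt} and~\ref{thm:finite} change the training size by a polynomial in $M$, so they are most informative when skips are much scarcer than training examples. We have not determined the best such polynomial.

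\section{Conclusion}

We characterized the failure rate of limited-skip CAPTCHA solving under arbitrary OOD inputs. For every model class, an ensemble refitted to disagree on the observed challenges is optimal up to factors that do not depend on the class. Exponential decay in the number of skips is possible when training resolves the class. When it does not, the failure rate is at least of order $1/(\alpha T)$, and its size is governed by the part of the class that remains unresolved.

\appendix
\section{Proofs of Theoretical Results}

\minisection{Standard tools.} We use the following facts. For (T1), (T2) and (T4), see \citet{blm}. For (T3), see \citet[Section~5]{hoeffding}.
\begin{enumerate}
\item[(T1)] Let $Z$ be a bounded function of independent variables, and let $Z^{(i)}$ not depend on the $i$th one. The Efron--Stein inequality states that $\mathrm{Var}\,Z\le\sum_i\E(Z-Z^{(i)})^2$. So if $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$, then $\mathrm{Var}\,Z\le\E Z$, and $\Pr[Z\le\E Z/2]\le4/\E Z$.
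\item[(T2)] A binomial variable $B$ satisfies $\Pr[B\le\E B/2]\le e^{-\E B/8}$.
\item[(T3)] Let $G$ be the average of a $[0,1]$-valued function over all ordered $r$-tuples of distinct positions in a sequence of $q\ge r$ i.i.d.\ variables. Then $\Pr[G\le\E G-1/4]\le e^{-\lfloor q/r\rfloor/8}$.
\item[(T4)] Two distributions at relative entropy $\delta$ have a coupling in which they differ with probability at most $\sqrt{\delta/2}$.
\end{enumerate}

\minisection{Additional notations.} Given $f$ and a sequence $z\in\X^K$, let $\Delta(h)=\{a\le K:h(z_a)\ne f(z_a)\}$. For a set of indices $I$, let $z_I$ and $z_{-I}$ be the subsequences inside and outside $I$. We identify a distribution on indices with its image on $\X$.

For $N\ge2$ we have $\lfloor N/2\rfloor\ge N/3$, so \eqref{eq:upper} and (T2) imply
\begin{equation}\label{eq:upper2}
\FD(n,N,\alpha)\le13\big(\phi(n,m_0)+e^{-\alpha N/24}\big),\qquad m_0=\lceil\alpha N/6\rceil\in[M/6,M].
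\end{equation}
This also holds for $N=1$, where the right side exceeds $1$.

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Consider the finite zero-sum game in which the minimizer chooses $(i,s)$, the maximizer chooses the restriction of some $h\in V$ to $U$, and the payoff is $\one[h(x_i)\ne s]$. Its value is $v=v(V,U)$. The uniform distribution on restrictions shows that $v>0$. By the minimax theorem, a nonnegative vector $a$ of total mass $L$ has $\sum_i\sum_{s\ne h(x_i)}a_{is}\ge Lv$ for some $h$, and some such vector has this sum at most $Lv$ for all $h$. Hence $L(U)=1/(2v)$.

An optimal $a$ is thus a multiple of an optimal mixed strategy. It is supported on best responses to every optimal $\pi$, which proves the last claim. Finally, choose $h,h'\in V$ that differ at $x_i$. Every string differs from $h(x_i)$ or from $h'(x_i)$. Adding their two constraints gives $\sum_sa_{is}\le1$. \hfill$\blacksquare$

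\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Let $m=\lfloor N/2\rfloor$. The case $m=0$ is immediate. Assume first that every challenge is contested.

Write $L_t=L(x_1,\dots,x_t)$, $\lambda=\E L_m$ and $\ell=\lambda/2$, with $L=0$ for the empty sequence. The sequence $L_t$ is non-decreasing, since a feasible solution can be padded with zeros. Deleting $x_i$ from $(x_1,\dots,x_m)$ lowers $L_m$ by at most the mass of row $i$ of an optimal solution. These masses are at most $1$ and sum to $L_m$. Thus $\ell\le m/2$, and (T1) gives
\[
\Pr[L_m<\ell]\le4/\lambda.
\]

Generate all $N$ challenges and an independent random seed for each round. For $t>m$, let $A_t$ indicate that the randomized step would answer if round $t$ were reached, and let $W_t$ indicate that it would answer wrongly. Let $\G_t$ be generated by the multiset $\{x_1,\dots,x_t\}$ and by the challenges and seeds of the rounds after $t$. Then $\G_t\subseteq\G_{t-1}$. By the symmetry of $a(\cdot)$, both $A_t$ and $W_t$ are $\G_{t-1}$-measurable. Given $\G_t$, the first $t$ challenges are in uniformly random order. Since $f\in V$,
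\[
\E[A_t\mid\G_t]=\frac{L_t}{t},\qquad \E[W_t\mid\G_t]\le\frac1{2t}.
\]

For $t\ge m$, define
\[
Z_t=\one[L_m\ge\ell]\prod_{r=m+1}^t(1-A_r),\qquad q_t=\prod_{r=m+1}^t\Big(1-\frac\ell r\Big).
\]
We claim that $\E[Z_t\mid\G_t]\le q_t$. This is clear for $t=m$. For $t>m$, we have $Z_t=\one[L_t\ge\ell](1-A_t)Z_{t-1}$. Conditioning first on $\G_{t-1}$ and using induction gives
\[
\E[Z_t\mid\G_t]\le q_{t-1}\one[L_t\ge\ell]\,(1-L_t/t)\le q_t.
\]
Conditioning in the same way gives $\E[Z_{t-1}W_t]\le q_{t-1}/(2t)=(q_{t-1}-q_t)/\lambda$. Also, $\sum_{r=m+1}^N1/r\ge1/2$, so $q_N\le e^{-\lambda/4}\le1.5/\lambda$. The failure probability is therefore at most
\[
\Pr[L_m<\ell]+\sum_{t=m+1}^N\E[Z_{t-1}W_t]+\E Z_N\le\frac{4+1+1.5}{\lambda}.
\]
By Jensen's inequality and Lemma~\ref{lem:dual}, $1/\lambda\le\E[1/L_m]=2\,\E\,v(V,(x_1,\dots,x_m))$. This proves the bound when all challenges are contested.

In general, let $p$ be the probability that a challenge is contested. If $p=0$, the solver never fails. Otherwise, a failure in round $t$ requires that $t>m$ and that the first $t$ challenges are contested. Its probability is $p^t\le p^m$ times the corresponding probability when each challenge is conditioned to be contested. The expectation of $v(V,(x_1,\dots,x_m))$ is exactly $p^m$ times its conditioned value. The general case follows. \hfill$\blacksquare$

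\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Let $m=8M$ and $\beta=\alpha(1-\alpha)$. For each sequence $U=(u_0,\dots,u_m)$ in the support of $\mu$, fix an ensemble $\pi_U$ attaining $w(U)$, and let
\[
Q_U=(1-\alpha)\,\delta_{u_0}+\frac\alpha m\sum_{j=1}^m\delta_{u_j},
\]
where $\delta_u$ is the point mass at $u$. Let $U^{j\gets x}$ be $U$ with $u_j$ replaced by a point $x$ in the support of $\mu$. Mixing $\pi_U$ with a model that covers $x$ shows that
\begin{equation}\label{eq:replace}
w(U^{j\gets x})\ge\frac{w(U)}{1+w(U)}\ge\frac{w(U)}2.
\end{equation}
Fix a solver with worst-case failure probability $\varepsilon$.

\minisection{Step 1: an auxiliary experiment.} Draw $U\sim\mu^{m+1}$ and run the solver on the instance $(f,\mu,Q_U)$. Each challenge $x_t$ independently has a \emph{type}. It is clean with probability $\alpha$, it is the copy of $u_j$ with probability $\beta/m$ for each $1\le j\le m$, and it is the copy of $u_0$ otherwise. Let $\hat t$ be the chosen round and $\hat s$ the answer. Draw $h\sim\pi_U$, independently of the run given $U$. Say that a model is \emph{exposed} if it covers a training input or a clean challenge. Define
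\[
p^*=\Pr[h\text{ covers }x_{\hat t}\text{ and is not exposed}].
\]

We have $\Pr[\hat s\ne f(x_{\hat t})]\le\varepsilon$. For fixed $U$ and $h$, compare the experiment with the instance $(h,\mu(\cdot\mid h=f),Q_U)$. Every outcome in which $h$ is not exposed has the same training labels under this instance, and at least the same probability. Hence $\Pr[\hat s\ne h(x_{\hat t}),\ h\text{ not exposed}]\le\varepsilon$. If $h$ covers $x_{\hat t}$, the answer differs from $f$ or from $h$. Therefore
\begin{equation}\label{eq:pstar}
p^*\le2\varepsilon.
\end{equation}

\minisection{Step 2: removing the solver's choice.} Call $j\in\{1,\dots,m\}$ \emph{unused} if no challenge has type $j$. For a round $t$ that is not clean, let
\[
Y_t=\pi_U\{g:g\text{ covers }x_t\text{ and is not exposed}\}.
\]
For a clean round $t$, say that a model is \emph{exposed outside $t$} if it covers a training input or the challenge of another clean round, and let
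\[
Y_t=\frac1m\sum_{j\text{ unused}}\pi_{U^{j\gets x_t}}\{g:g\text{ covers }x_t\text{ and is not exposed outside }t\}.
\]
By definition, $p^*\ge\E\big[Y_{\hat t}\,\one[\hat t\text{ not clean}]\big]$.

Fix $t$ and $j\ge1$, and compare two events. In the first, $t$ is the only round of type $j$. In the second, $t$ is clean and $j$ is unused. The probability of the first is $\beta/(m\alpha)$ times that of the second. Conditionally on either event, $x_t$ is a draw from $\mu$ that is independent of the training set, the other challenges and their types, and the entries $u_i$ with $i\ne j$. The joint law of all these variables is the same under both events. So the solver behaves in the same way, and $U$ under the first event corresponds to $U^{j\gets x_t}$ under the second. Summing over $t$ and $j$ gives
\[
p^*\ge\frac\beta\alpha\,\E\big[Y_{\hat t}\,\one[\hat t\text{ clean}]\big].
\]
Since $\beta/\alpha=1-\alpha$, the two bounds imply
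\begin{equation}\label{eq:minY}
\frac{2p^*}{1-\alpha}\ge\E\,Y_{\hat t}\ge\E\min_tY_t.
\end{equation}

\minisection{Step 3: all rounds are risky at once.} Condition on $U$. For $0\le j\le m$, let $r_j$ be the $\pi_U$-probability that a model is exposed, given that it covers $u_j$. For a clean round $t$ and $1\le j\le m$, let $r_{tj}$ be the $\pi_{U^{j\gets x_t}}$-probability that a model is exposed outside $t$, given that it covers $x_t$.

A fixed member of $\Ec$ is exposed with probability at most $(n+M)\eta$. In each of the two definitions, the ensemble is independent of the draws that can expose its members. Hence
\[
R=\sum_{j=0}^mr_j+\sum_{t\text{ clean}}\frac1m\sum_{j=1}^mr_{tj}
\]
has expectation at most $(m+1+M)(n+M)\eta\le1/16$. The expected number of used indices among $1,\dots,m$ is at most $\beta N\le m/8$. By Markov's inequality, with probability at least $1/2$, we have $R\le1/4$ and at least $m/2$ unused indices.

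On this event, a round that is not clean has $Y_t\ge\frac34w(U)$. By \eqref{eq:replace}, a clean round has
\[
Y_t\ge\frac{w(U)}2\cdot\frac1m\sum_{j\text{ unused}}(1-r_{tj})\ge\frac{w(U)}8.
\]
Thus $\E\min_tY_t\ge\E\,w(U)/16$. By \eqref{eq:pstar} and \eqref{eq:minY}, $\varepsilon\ge(1-\alpha)\E\,w(U)/64$. The lemma follows because $m+1\le9M$ and $w$ does not increase when points are added. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

For a trivial class, both left sides are zero. Assume that $\Hc$ is nontrivial, and write $F=F(n,N,\alpha)$, $m=9M$, $K=n'+m$ and $\rho=(1-\alpha)/2$.

Fix $f$ and $P$. We can generate $(D,U)$ as $(z_{-I},z_I)$, where $z\sim P^K$ and $I$ is a uniformly random set of $m$ indices. For the first inequality, it suffices to bound $\E_I\,v(V(z_{-I}),z_I)$ for each fixed $z$.

Let $\Ec=\{h\in\Hc:|\Delta(h)|\le m\}$ and $J=\bigcup_{h\in\Ec}\Delta(h)$. We have $V(z_{-I})\subseteq\Ec$ and $u_\pi(x)\le\pi\{h:h\text{ covers }x\}$. Therefore
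\[
v(V(z_{-I}),z_I)\le w(z_I),
\]
and the right side is zero unless $I\subseteq J$.

Suppose that $|J|<\rho K$. Then $\E_I\,w(z_I)\le\rho^m$. If $\alpha\le1/2$, then $\rho^m\le4^{-\alpha N}\le(1-\alpha)^N$. If $\alpha>1/2$, then $m\ge N$, and again $\rho^m\le(1-\alpha)^N$. By \eqref{eq:floor}, this is at most $2F$.

Suppose instead that $|J|\ge\rho K$, and let $\mu$ be uniform on $J$. Each member of $\Ec$ covers $\mu$-measure at most $m/(\rho n')\le\eta$, so Lemma~\ref{lem:hide} applies. The distinct indices in $m$ draws from $\mu$ can be completed at random to a uniform $m$-subset of $J$. Hence
\[
\E_I\,w(z_I)\le\E_I[w(z_I)\mid I\subseteq J]\le\E_{U\sim\mu^m}w(U)\le\frac{64F}{1-\alpha}.
\]
This proves the first inequality.

For the second, suppose first that $\alpha N<1$. Then either $\alpha\le1/2$ or $N=1$, and in both cases $(1-\alpha)^{N-1}\ge1/4$. By \eqref{eq:floor}, the claimed bound exceeds $1$.

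Now let $\alpha N\ge1$ and $B\sim\mathrm{Bin}(36N,\alpha)$, so that $m\le18\alpha N=\E B/2$. If $\alpha\le0.9$, then (T2) gives $\Pr[B<m]\le e^{-4.5\alpha N}\le(1-\alpha)^N$. If $\alpha>0.9$, we use $m\le9N$ to get $\Pr[B<m]\le2^{36N}(1-\alpha)^{27N}\le(1-\alpha)^N$. By \eqref{eq:upper} and \eqref{eq:floor},
\[
\FD(n',72N,\alpha)\le13\Big(\frac{64F}{1-\alpha}+2F\Big)\le\frac{900F}{1-\alpha}.
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\minisection{Upper bound.} Let $d=d(n,M)$ and fix $f,P$. Let $e(V,U)$ be the largest number of entries of $U$ covered by a single model in $V$. Since a minimum is at most an average,
\begin{equation}\label{eq:avg}
v(V,U)\le e(V,U)/|U|.
\end{equation}
Call a training block $D_0$ of size $n$ \emph{good} if $\Pr_{U\sim P^M}[e(V(D_0),U)\le d]\ge1/4$. By the definition of $d$, this probability has mean at least $1/2$ over $D_0$. So a block is good with probability at least $1/3$. A training set of size $nM$ therefore contains a good block except with probability $(2/3)^M\le e^{-\alpha N/24}$. Its set of consistent models is then contained in $V_0=V(D_0)$.

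Suppose that $d\ge1$. The variable $e(V_0,U)$, with $U\sim P^M$, satisfies the conditions of (T1): deleting an entry lowers it by at most $1$, and only if that entry is covered by a fixed maximizing model. If its mean $\lambda$ exceeds $2d$, then $1/4\le4/\lambda$. Hence $\lambda\le16d$ in all cases. By \eqref{eq:avg}, the expectation of $v(V_0,\cdot)$ on $m_0\le M$ draws is at most $16d/m_0\le96d/M$.

Suppose that $d=0$. The $P$-measure $p$ of the inputs contested by $V_0$ satisfies $(1-p)^M\ge1/4$, so $p\le3/4$. The same expectation is then at most $(3/4)^{m_0}\le e^{-\alpha N/24}$.

Thus $\phi(nM,m_0)\le96d/M+2e^{-\alpha N/24}$, and \eqref{eq:upper2} gives the upper bound.

\minisection{Lower bound.} Let $n'=n(4M)^{13}$ and $k=d(n',M)$. We may assume that $k\ge1$. Put
\[
K=n'+M,\qquad\Lambda=\ln(4M),\qquad j=\Big\lceil\frac k{2048\Lambda}\Big\rceil.
\]
We will construct $\mu$ and $\Ec$ satisfying Lemma~\ref{lem:hide} with $\E\,w(U)\ge j/(144M)$. This suffices, because $j\ge\lceil k/\Lambda\rceil/2048$.

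\minisection{Step 1: many covered tuples.} By the definition of $k$ and exchangeability, there are $f$ and $z\in\X^K$ such that at least half of the $M$-sets of indices contain a set $\Delta(h)$ of size at least $k$. Let $\Ec=\{h\in\Hc:|\Delta(h)|\le M\}$. Call an ordered tuple of distinct indices \emph{covered} if it lies in $\Delta(h)$ for some $h\in\Ec$.

Choosing a random $M$-set and then a random $k$-tuple in it shows that a fraction at least $1/(2M^k)$ of the tuples of $k$ distinct indices are covered. Since $K\ge2M$, there are at least $(K/(4M))^k$ covered $k$-tuples.

\minisection{Step 2: a nearly independent block.} Let $(\xi_1,\dots,\xi_k)$ be a uniformly random covered $k$-tuple. With $H$ denoting entropy in nats, define
\[
\gamma_i=\ln K-H(\xi_i\mid\xi_1,\dots,\xi_{i-1}).
\]
The tuple is exchangeable, so $0\le\gamma_1\le\dots\le\gamma_k$. By Step~1, $\sum_i\gamma_i\le k\Lambda$. Hence $\gamma_i\le2\Lambda$ for $i\le\lceil k/2\rceil$.

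There is an $i\ge0$ with $i+j\le\lceil k/2\rceil$ and
\[
\gamma_{i+j}-\gamma_{i+1}\le1/128.
\]
Indeed, take $i=0$ if $j=1$. Otherwise $j\le k/(1024\Lambda)$, so the first $\lceil k/2\rceil$ positions contain at least $256\Lambda$ disjoint blocks of length $j$. Their increments sum to at most $2\Lambda$.

Call $(\xi_1,\dots,\xi_i)$ the \emph{prefix}, and let $\nu$ be the conditional law of $\xi_{i+1}$ given the prefix. By exchangeability, each later coordinate has the same conditional law. For $1\le l\le j$, the expected relative entropy from the law of $\xi_{i+l}$ given all earlier coordinates to $\nu$ is therefore $\gamma_{i+l}-\gamma_{i+1}\le1/128$.

Apply (T4) successively for $l=1,\dots,j$, coupling each of these conditional laws with $\nu$. This yields $y_1,\dots,y_j$ that are i.i.d.\ from $\nu$ given the prefix, with $\Pr[y_l\ne\xi_{i+l}]\le1/16$ by Jensen's inequality. Choose $h\in\Ec$ whose set $\Delta(h)$ contains $\xi_{i+1},\dots,\xi_{i+j}$, and then permute the $y_l$ uniformly at random. Given the prefix, $y$ still has law $\nu^j$, and the conditional law of $h$ given $y$ is symmetric in the coordinates of $y$. On average over the prefix, $\Pr[y_1\notin\Delta(h)]\le1/16$.

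\minisection{Step 3: the distribution $\mu$.} Given the prefix, let $\Gamma$ be the set of indices $a$ such that
\[
0<\nu(a)\le(4M)^8/K\qquad\text{and}\qquad\Pr[a\in\Delta(h)\mid y_1=a]\ge1/2.
\]
By Markov's inequality, the expected $\nu$-measure of the indices violating the second condition is at most $1/8$. Since $x\ln x\ge-1$, we also have
\[
\E\sum_a\nu(a)\max\{0,\ln(K\nu(a))\}\le\gamma_{i+1}+1\le3\Lambda.
\]
So the expected $\nu$-measure of the indices violating the first condition is at most $3/8$. Fix a prefix with $\nu(\Gamma)\ge1/2$, and let $\mu=\nu(\cdot\mid\Gamma)$.

Every index in $\Gamma$ is covered by some member of $\Ec$. Each member covers $\mu$-measure at most $2M(4M)^8/K$. This is at most $\eta$, because $n+M\le2nM$ and $640M^3\le(4M)^5$. Thus Lemma~\ref{lem:hide} applies.

\minisection{Step 4: covering every sampled point.} Let $m=9M$ and $U=(a_1,\dots,a_m)\sim\mu^m$. Define an ensemble $\pi$ by the following procedure. Choose a uniformly random ordered $j$-tuple of distinct positions in $U$. Independently keep each chosen entry with probability $\nu(\Gamma)$, and otherwise replace it by a draw from $\nu(\cdot\mid\Gamma^c)$. Call the result $y$, and draw $h$ from its conditional law given $y$.

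Position $r$ is chosen and kept with probability at least $j/(2m)$. Hence
\[
\pi\{h:a_r\in\Delta(h)\}\ge\frac j{2m}\,G_r,
\]
where $G_r$ is the probability that $a_r\in\Delta(h)$, given $U$ and given that position $r$ is chosen and kept. Conditionally on $a_r$, the variable $G_r$ is an average as in (T3) over $(j-1)$-tuples of the other $m-1$ entries. The replacement step turns independent draws from $\mu$ into independent draws from $\nu$. So its conditional mean is $\Pr[a_r\in\Delta(h)\mid y_1=a_r]\ge1/2$.

If $j=1$, then $G_r$ equals this mean. Otherwise $j-1\le M/(2048\Lambda)$, and (T3) gives $\Pr[G_r<1/4]\le e^{-2000\Lambda}\le1/(2m)$. With probability at least $1/2$, all the $G_r$ are at least $1/4$, and then $w(U)\ge j/(8m)$. Therefore $\E\,w(U)\ge j/(144M)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:array}}\label{app:array}

Let $\mu$ be uniform on the array, and let $\Ec$ contain a witnessing model for every choice of one input per row. Each member covers $\mu$-measure $1/t\le\eta$.

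For $U\sim\mu^{9M}$, let $B_i$ count its entries in row $i$. Choose a uniformly random entry of $U$ in each row that $U$ meets, choose an arbitrary input in the other rows, and take the witnessing model. This ensemble shows that
\begin{equation}\label{eq:rows}
w(U)\ge1/\max_iB_i.
\end{equation}
We have $\E e^{B_i}\le e^{(e-1)9M/k}\le e^{18M/k}$, so $\E\max_iB_i\le\ln\sum_i\E e^{B_i}\le\ln k+18M/k$. Jensen's inequality and Lemma~\ref{lem:hide} complete the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

The lower bounds in (a) and (b) follow from \eqref{eq:floor} and Lemma~\ref{lem:array}. For (c), fix $n$ and $N$ and let $k\to\infty$ in \eqref{eq:rows}. The $9M$ entries lie in distinct rows with probability tending to $1$. So $\E\,w(U)\to1$, and Lemma~\ref{lem:hide} gives (c).

For the upper bounds, let $\kappa<\infty$ and $j=\kappa+1$. Let $p_n$ be the supremum, over $f$ and $P$, of the probability that some model in $V(D)$ is wrong on all of $j$ fresh draws from $P$. We claim that $p_n\to0$.

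Suppose not. By exchangeability, there is $\delta>0$ such that, for arbitrarily large $K$, some $f$ and $z\in\X^K$ have the following property. The set $A\subseteq\{1,\dots,K\}^j$ of tuples of distinct indices that form a set $\Delta(h)$ has density at least $\delta$.

Fix $t\ge2$ and fill a $j\times t$ table with independent uniform indices. Apply Jensen's inequality once for each row, replacing one random index by $t$ independent copies. This shows that, with probability at least $\delta^{t^j}$, all $t^j$ choices of one entry per row belong to $A$. The probability that the table repeats an index is at most $(jt)^2/K$. For large $K$, there is therefore a table of distinct indices all of whose choices belong to $A$. Its inputs are also distinct, since for any two entries some choice contains one and not the other. Thus $j\times t$ arrays exist for all $t$, contradicting $j>\kappa$.

By a union bound over sets of $j$ positions, $e(V(D),U)\le\kappa$ for $U\sim P^m$ except with probability $\binom mjp_n$. By \eqref{eq:avg}, $\lim_n\phi(n,m)\le\kappa/m$. For $\kappa\ge1$, inequality \eqref{eq:upper2} now gives
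\[
\limsup_n\FD(n,N,\alpha)\le13\big(6\kappa/M+e^{-\alpha N/24}\big)\le C\kappa/M.
\]
For $\kappa=0$, use the solver that answers the first uncontested challenge and guesses on the last one if there is none. It fails only if no challenge is clean or some clean challenge is contested. This has probability at most $(1-\alpha)^N+Np_n$, which proves (a). \hfill$\blacksquare$

\end{document}
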